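# Maximum-entropy modeling of partial statistics with few input channels: a convex relaxation with an approximation guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance completion seeks a stochastic forcing that makes a known stable linear system reproduce measured correlations. The forcing should use few input channels and give a state covariance of high entropy. The usual relaxation replaces the channel count by a nuclear norm, and we show that this can overestimate the count by a factor proportional to the state dimension. We then construct a convex relaxation with a guarantee for every Hurwitz generator and every pattern of data that includes the output variances. The energy is normalized, and entropy is measured above a noise floor that lies below these variances. If the data can be explained with $m$ channels, rounding the relaxation gives a model with $O(m\Lambda^4/\epsilon^2)$ channels and a fraction $1-O(\epsilon)$ of the best $m$-channel entropy. It matches every measured correlation to within $O(\epsilon)$ times the corresponding standard deviations. Here $\Lambda$ is logarithmic in the dimensions, the condition number of the Lyapunov equation, $1/\epsilon$, and the inverse noise floor. For block-diagonal or banded state correlations whose known blocks lie above the floor, the match can be made exact at a cost that is linear in the block size.

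## I. Introduction

Linear models with colored stochastic forcing are used to describe the statistics of turbulent flows and other large systems [3], [4]. The generator comes from first principles. The directions and spectrum of the forcing must be inferred from a limited set of correlations.

Zare, Chen, Jovanović, and Georgiou [1] posed this inference as a completion problem. They showed that the number of channels needed to produce a covariance $X$ is determined by the signature of $Z=-(AX+XA^*)$. To balance this number against entropy, they minimized

$$-\log\det X+\gamma\|Z\|_* \tag{CC}$$

over the covariances that match the data. Both aims matter. With the entropy term alone, the forcing may excite every state directly. With the channel count alone, the one-point data of [1] are explained by a covariance of rank two (Section V).

It is natural to ask whether any convex program provably approaches the true trade-off between entropy and channels. To our knowledge, no such result is available. Recovery theorems for the nuclear norm [6] require isometry properties that structured correlation data need not have. Low-rank inducing norms have been applied to this problem [5], but without an a priori bound. Gaussian rank reduction [7] fits the data approximately with logarithmic rank, but it destroys the entropy, whereas even one channel can excite all $n$ states. Sparsification of controllability Gramians [8] starts from a known input matrix and lets the active inputs change with time.

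We answer the question affirmatively, up to a polylogarithmic factor in the number of channels and a tolerance $\epsilon$. No randomness, incoherence, or genericity is assumed of the system or of the data. The main new ingredient is Proposition 1. It shows that every few-channel covariance is, to high accuracy, a well-spread mixture of one-channel covariances from a dictionary that depends only on $A$. The unknown input spectrum thereby disappears from the problem, and only logarithmically many semidefinite variables remain.

Several tools are borrowed. Our entropy surrogate is a regularized form of Gurvits' capacity [10] and has the form of the deterministic equivalents of random matrix theory [11], [12]. Max–min relaxations of determinant maximization appear in [9]. The analysis of the rounding uses the moment argument of [13] and the matrix Laplace transform method [14].

Section II introduces the dictionary. Section III states the problem and the structural results. Section IV gives the algorithm and its guarantees, Section V compares it with (CC), and Section VI discusses limitations. The longer proofs are in the appendix.

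## II. State covariances and input channels

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms. Gaussian variables are complex, centered, and circular. The constants $c$, $c_0$, and those implied by $O(\cdot)$ are absolute.

### A. Counting channels

Consider $\dot x=Ax+Bu$, $y=Cx$, where $A\in\mathbb C^{n\times n}$ is Hurwitz and $C\in\mathbb C^{p\times n}$ has rows $c_i^*$. For $X\succeq0$, set

$$Z(X)=-(AX+XA^*),\qquad \operatorname{ch}(X)=\max\{\pi(Z(X)),\nu(Z(X))\},$$

where $\pi(\cdot)$ and $\nu(\cdot)$ count positive and negative eigenvalues. By [1, Proposition 2], $\operatorname{ch}(X)$ is the least number of columns in a factorization

$$Z(X)=BH^*+HB^*. \tag{1}$$

For $X\succ0$, this is the least number of stationary inputs that produce the state covariance $X$ [2]. A singular $X$ is a limit of state covariances with the same $B$, obtained by adding a small multiple of the Gramian of $(A,B)$.

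It follows from (1) that $\operatorname{ch}$ is subadditive. Also $\operatorname{ch}(X)\le\operatorname{rank}X$, since for $X=FF^*$ we can take $B=F$ and $H=-AF$.

### B. A dictionary of one-channel covariances

Let

$$a=\|A\|,\qquad T=(A+aI)(A-aI)^{-1},\qquad \kappa=2a\Big\|\int_0^\infty e^{At}e^{A^*t}dt\Big\|.$$

The number $\kappa$ is a condition number of the Lyapunov equation. Direct expansion gives

$$X-TXT^*=2a\,(aI-A)^{-1}Z(X)(aI-A)^{-*}. \tag{2}$$

For $W=\sum_{t\ge0}T^tT^{*t}$, this yields $Z(W)=(aI-A)(aI-A)^*/(2a)\preceq2aI$. Hence

$$\sum_{t\ge0}T^tT^{*t}\preceq\kappa I. \tag{3}$$

For $b\in\mathbb C^n$ and $\tau=2^l$, define

$$S_l(b)=\tau^{-1/2}\,[\,b\ \ Tb\ \cdots\ T^{\tau-1}b\,].$$

If $X=S_l(b)S_l(b)^*$, then $X-TXT^*=\tau^{-1}(bb^*-T^\tau bb^*T^{*\tau})$. By (2) and the law of inertia,

$$\operatorname{ch}\big(S_l(b)S_l(b)^*\big)\le1. \tag{4}$$

Let $P=(P_0,\dots,P_{L-1})$ be a tuple of positive semidefinite $n\times n$ matrices. Take independent Gaussian vectors $b_l$ with covariances $P_l$, and write $S_l=S_l(b_l)$. Define

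$$\mathcal G(P)=\sum_l\mathbf E\,S_lS_l^*=\sum_l2^{-l}\sum_{t<2^l}T^tP_lT^{*t},\qquad \mathcal K_l(P,Y)=\mathbf E\,S_l^*YS_l .$$

The map $\mathcal G$ is linear. Each $\mathcal K_l$ is bilinear and is monotone in $Y$. Moreover,

$$\sum_l\operatorname{tr}\mathcal K_l(P,Y)=\operatorname{tr}\big(Y\mathcal G(P)\big). \tag{5}$$

Let $X_q$ be the average of $q$ independent copies of $\sum_lS_lS_l^*$. Then

$$X_q\succeq0,\qquad \mathbf E\,X_q=\mathcal G(P),\qquad \operatorname{ch}(X_q)\le Lq. \tag{6}$$

## III. Covariance completion with a channel budget

### A. Problem formulation

Let $E$ be a symmetric zero–one matrix marking the known output correlations, and let $G$ contain their values. The set of completions is

$$\mathcal F=\{X\succeq0:\ (CXC^*)\circ E=G,\ \ \operatorname{tr}X\le1\}.$$

When the data bound the energy of the state, the trace condition is only a choice of units.

Fix a noise floor $0<\eta\le1$ and put

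$$h(X)=\log\det(I+X/\eta).$$

Up to a constant, this is the entropy of a Gaussian state observed in noise of variance $\eta$. As $\eta\to0$, $h(X)+n\log\eta$ tends to the term $\log\det X$ of (CC).

**Assumption 1.** All output variances are known and lie above the floor: $E_{ii}=1$ and $G_{ii}\ge\eta\|c_i\|^2>0$ for every $i$.

For a budget $m\ge1$, the problem is to attain

$$h_m=\max\{h(X):\ X\in\mathcal F,\ \operatorname{ch}(X)\le m\}. \tag{7}$$

For $A=-I$, feasibility of (7) is rank-constrained semidefinite completion, whose real version is NP-hard [17]. We therefore seek an approximate solution.

Fix $0<\epsilon<1/7$ and set

$$\Lambda=\log\frac{np\kappa}{\epsilon\eta},\qquad \zeta=\frac{\epsilon\eta}{n}.$$

Let $L$ be the least positive integer such that

$$7L\sqrt{\kappa2^{-L}}\le\zeta. \tag{8}$$

Then $14\le L=O(\Lambda)$.

To keep track of losses in entropy, write $[x]_\delta=x-\delta\min\{n,x\}$ for $x\ge0$ and $0\le\delta\le1$. This function is nondecreasing in $x$, and $[[x]_\delta]_{\delta'}\ge[x]_{\delta+\delta'}$.

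### B. The structure of few-channel covariances

**Proposition 1.** *Let $0\preceq X\preceq I$ and $\operatorname{ch}(X)\le m$, where $m\ge1$. There are $P_0,\dots,P_{L-1}\succeq0$ such that*

$$\|\mathcal G(P)-X\|\le\zeta,\qquad \mathcal K_l\big(P,(X+\eta I)^{-1}\big)\preceq50\,mL\,I\quad\text{for all } l.$$

The first condition alone is met by taking $P_0=X$ and the other matrices zero. For that choice $\mathcal K_0$ is the effective rank of $X$, which may be close to $n$. The second condition says that, after the energy has been distributed suitably over the horizons $2^l$, each temporal pattern is shared by only $O(mL)$ spatial directions.

### C. A concave surrogate for the entropy

The second condition in Proposition 1 involves the inverse of the unknown covariance, so we cannot impose it as a convex constraint. Instead we build it into the objective. For $r\ge1$, define

$$\mathcal H_r(P)=\min_{Y\succ0}\Big\{r\sum_l\log\det\Big(I+\frac{\mathcal K_l(P,Y)}{r}\Big)+\operatorname{tr}\big(\eta Y-I-\log(\eta Y)\big)\Big\}. \tag{9}$$

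Both terms are nonnegative. The second diverges when an eigenvalue of $Y$ tends to $0$ or $\infty$, so the minimum is attained. As a minimum of continuous concave functions of $P$, the function $\mathcal H_r$ is concave and upper semicontinuous.

The surrogate loses little on the mixtures supplied by Proposition 1.

**Lemma 1.** *If $\mathcal K_l\big(P,(\mathcal G(P)+\eta I)^{-1}\big)\preceq\epsilon rI$ for all $l$, then $\mathcal H_r(P)\ge[h(\mathcal G(P))]_\epsilon$.*

Conversely, few samples nearly achieve its value for any mixture of bounded energy.

**Lemma 2.** *Let $\operatorname{tr}\mathcal G(P)\le2$, $r\ge1/\epsilon$, and $r_1=r\,(2+\log(1+2/\eta))$. If $q\ge c\,r_1(\log 2n+1/\epsilon)$, then $h(X_q)\ge[\mathcal H_r(P)]_{2\epsilon}$ with probability at least $3/4$.*

We also use the following concentration bound.

**Lemma 3.** *Let $R_0,\dots,R_{L-1}$ be independent Gaussian matrices with $k$ rows, whose entries may be correlated within each matrix. Suppose that $M=\sum_l\mathbf E\,R_lR_l^*\preceq I$ and that $\mathbf E\,R_l^*R_l\preceq\rho I$ for all $l$, where $\rho\ge1$. Let $M_q$ be the average of $q$ independent copies of $\sum_lR_lR_l^*$. Then, for $0<\delta\le1$,*

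$$\mathbf P\big(\|M_q-M\|\ge\delta\big)\le2k\,e^{-q\delta^2/(8\rho)},\qquad \mathbf E\|M_q-M\|_F^2\le\frac{2\rho}{q}\operatorname{tr}M .$$

The value $\rho=k$ is always admissible, since $\operatorname{tr}M\le k$. Arranging the entries of each $R_l$ in one row and normalizing gives the case $k=\rho=1$. Thus, with no restriction on $M$,

$$\mathbf P\big(|\operatorname{tr}M_q-\operatorname{tr}M|>\epsilon\operatorname{tr}M\big)\le2e^{-q\epsilon^2/8}. \tag{10}$$

## IV. Algorithm and approximation guarantees

### A. Relaxation and rounding

**Algorithm 1.**

1. Set $r=100\,mL/\epsilon$ and solve the convex program

$$\begin{array}{ll}\underset{P,\,X}{\text{maximize}}&\mathcal H_r(P)\\ \text{subject to}&X\in\mathcal F,\quad\|\mathcal G(P)-X\|\le\zeta,\quad P_l\succeq0 .\end{array} \tag{R}$$

2. Set $q=\lceil c_0\,m\Lambda^3/\epsilon^2\rceil$ and sample $X_q$ from the optimal $P$.
3. Return $\tilde X=(1+\epsilon)^{-2}X_q$.

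The feasible set of (R) is compact because $2^{-l}P_l\preceq\mathcal G(P)$, so the maximum is attained.

**Theorem 1.** *Let $A$ be Hurwitz, let Assumption 1 hold, and suppose that (7) is feasible. For a sufficiently large absolute constant $c_0$, Algorithm 1 returns, with probability at least $1/2$, a matrix $\tilde X\succeq0$ with $\operatorname{tr}\tilde X\le1$ and*

$$\operatorname{ch}(\tilde X)\le c\,m\Lambda^4/\epsilon^2,$$

$$h(\tilde X)\ge h_m-7\epsilon\min\{n,h_m\},$$

$$|(C\tilde XC^*)_{ij}-G_{ij}|\le7\epsilon\sqrt{G_{ii}G_{jj}}\qquad\text{whenever }E_{ij}=1 .$$

*Proof.* The channel bound follows from (6).

*Value of the relaxation.* Let $X^\star$ attain (7), and let $P^\star$ be given by Proposition 1. The pair $(P^\star,X^\star)$ is feasible for (R). Since $\zeta\le\eta/2$,

$$\mathcal G(P^\star)+\eta I\succeq\tfrac12(X^\star+\eta I).$$

Hence Lemma 1 applies, with $\epsilon r=100\,mL$.

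By Weyl's inequality, $h(\mathcal G(P^\star))\ge h_m-n\zeta/\eta=h_m-\epsilon$. Assumption 1 forces $\|X^\star\|\ge\eta$, so $h_m\ge\log2$ and $h_m-\epsilon\ge[h_m]_{2\epsilon}$. An optimal pair $(P,X)$ of (R) therefore satisfies

$$\mathcal H_r(P)\ge[h_m]_{3\epsilon}. \tag{11}$$

*Entropy.* Put $\hat X=\mathcal G(P)$, so that $\operatorname{tr}\hat X\le1+\epsilon$. In Lemma 2 we have $r_1=O(m\Lambda^2/\epsilon)$, so our $q$ is large enough. With probability at least $3/4$, we get $h(X_q)\ge[h_m]_{5\epsilon}$.

Let $s=(1+\epsilon)^{-2}$. Concavity gives $h(sX_q)\ge s\,h(X_q)$, and also $h(sX_q)\ge h(X_q)+n\log s$. Thus

$$h(\tilde X)\ge[h(X_q)]_{2\epsilon}\ge[h_m]_{7\epsilon}.$$

*Data.* Let $\hat G=C\hat XC^*$. For a known entry, Assumption 1 gives

$$|\hat G_{ij}-G_{ij}|\le\zeta\|c_i\|\|c_j\|\le\epsilon\sqrt{G_{ii}G_{jj}}.$$

Set $x_i=c_i/\sqrt{\hat G_{ii}}$. Apply (10) to $R_l=S_l$, and to $R_l=x^*S_l$ for each of the $4p^2$ vectors $x=x_i+\mathrm i^kx_j$, $0\le k\le3$. With probability at least $7/8$, none of the deviations in (10) occurs.

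On this event $\operatorname{tr}X_q\le(1+\epsilon)^2$, and polarization gives

$$|c_i^*(X_q-\hat X)c_j|\le2\epsilon\sqrt{\hat G_{ii}\hat G_{jj}}\le3\epsilon\sqrt{G_{ii}G_{jj}}.$$

Scaling by $s$ adds an error of at most $2\epsilon|G_{ij}|\le2\epsilon\sqrt{G_{ii}G_{jj}}$. A union bound completes the proof. ∎

Inequality (11) also gives a computable upper bound on the entropy of every $m$-channel completion. For real $A$, $C$, and $G$, the real part of $\tilde X$ has the same guarantees with at most twice as many channels, because $h$ is concave.

### B. Exact matching of local correlations

Suppose that $C=I$ and that the graph of $E$ is chordal, with cliques of size at most $d$. This covers block-diagonal and banded data. The one-point correlations in the example of [1] have $d=2$. We write $G[K]$ for the principal submatrix on a clique $K$.

We use a standard fact from chordal completion theory (cf. [16]): if all clique blocks of a partial matrix are positive semidefinite, then it has a positive semidefinite completion of rank at most $d$. To see this, order the maximal cliques so that each meets the union of its predecessors inside a single predecessor, and factor each block with $d$ columns. On an overlap the two factors differ by a unitary matrix, so the factors can be aligned successively.

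**Corollary 1.** *In this setting, suppose that (7) is feasible and that $G[K]\succeq\eta I$ for every clique $K$. Increase $q$ in Algorithm 1 by $\lceil c_0d\Lambda/\epsilon^2\rceil$. With probability at least $1/2$, adding a matrix of rank at most $d$ to its output gives an exact completion $X'\in\mathcal F$ with*

$$\operatorname{ch}(X')\le c\,(m\Lambda^4+d\Lambda^2)/\epsilon^2,\qquad h(X')\ge h_m-7\epsilon\min\{n,h_m\}.$$

*Proof.* There are at most $n$ maximal cliques, and each satisfies $\hat X[K]\preceq(1+\epsilon)G[K]$. Apply Lemma 3, with $\rho=d$ and $\delta=\epsilon$, to the rows of $S_l$ indexed by $K$, multiplied on the left by $((1+\epsilon)G[K])^{-1/2}$.

With probability at least $7/8$, every clique satisfies $X_q[K]\preceq(1+\epsilon)^2G[K]$, that is, $\tilde X[K]\preceq G[K]$. Add to $\tilde X$ a positive semidefinite completion of the residual data with rank at most $d$. This costs at most $d$ channels and does not decrease $h$. The trace of the result is fixed by the data. The three failure probabilities sum to at most $1/2$. ∎

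### C. Minimizing the channel count under a spectral bound

One may prefer an upper bound $X\preceq X_0$ to an entropy objective. Any $X_0\succ0$ becomes $I$ after a change of coordinates. Compute $\kappa$ in these coordinates, and set $\eta=p=1$ in the definitions of $\Lambda$, $\zeta$, and $L$.

**Theorem 2.** *Let $A$ be Hurwitz. Let $\mathcal C$ be a nonempty closed convex set of matrices $0\preceq X\preceq I$ with $0\notin\mathcal C$, and let $m^\star=\min_{\mathcal C}\operatorname{ch}$. Let $(\rho,P,X)$ minimize $\rho$ subject to*

$$X\in\mathcal C,\quad\|\mathcal G(P)-X\|\le\zeta,\quad P_l\succeq0,\quad\mathcal K_l(P,I)\preceq\rho I,\quad\rho\ge1 .$$

*Then $\rho\le100\,m^\star L$. For $q=\lceil8\rho\,\epsilon^{-2}\log4n\rceil$, with probability at least $1/2$,*

$$\|X_q-X\|\le3\epsilon,\qquad\operatorname{ch}(X_q)\le c\,m^\star\Lambda^3/\epsilon^2 .$$

*Proof.* Apply Proposition 1 to a minimizer $X^\star$ of $\operatorname{ch}$ on $\mathcal C$. Since $I\preceq2(X^\star+I)^{-1}$, this gives the bound on $\rho$. For the optimal $P$ we have $\mathcal G(P)\preceq2I$. Lemma 3 with $R_l=S_l/\sqrt2$ gives $\|X_q-\mathcal G(P)\|\le2\epsilon$ with probability at least $1/2$. The conclusion follows from $\zeta\le\epsilon$ and (6). ∎

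This is a semidefinite program whenever $\mathcal C$ is described by linear matrix inequalities. For example, $\mathcal C$ may be a confidence region around a sample covariance. The theorem then gives a counterpart of the signature formula of [1] that tolerates estimation error.

### D. Computational complexity

Program (R) has $L+1=O(\Lambda)$ matrix variables of size $n\times n$. The matrices $\mathcal K_l$ can be reduced to the same size. By the Cayley–Hamilton theorem,

$$S_l(b)=[\,b\ \cdots\ T^{n-1}b\,]\,\Omega_l$$

with $\Omega_l$ independent of $b$. Both $S_lS_l^*$ and the nonzero eigenvalues of $\mathcal K_l$ are unchanged if $\Omega_l$ is replaced by $(\Omega_l\Omega_l^*)^{1/2}$. In exact arithmetic, $\Omega_l\Omega_l^*$ is obtained in $l$ doubling steps from the companion matrix of $T$.

The objective can be evaluated by a fixed-point iteration. In terms of $W=Y^{-1}$, the optimality condition in (9) reads

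$$W=\mathcal T(W):=\eta I+\sum_l\mathbf E\,S_l\big(I+\mathcal K_l(P,W^{-1})/r\big)^{-1}S_l^* . \tag{12}$$

For feasible $P$, the map $\mathcal T_0=\mathcal T-\eta I$ is monotone and bounded by $2I$. It also satisfies $\mathcal T_0(tW)\preceq t\,\mathcal T_0(W)$ for $t\ge1$. Hence, for $s\ge0$,

$$W\preceq(1+s)W'\quad\Longrightarrow\quad\mathcal T(W)\preceq\Big(1+\frac{2s}{2+\eta}\Big)\mathcal T(W').$$

The fixed point is therefore unique, and the iteration converges linearly with ratio $2/(2+\eta)$. At the minimizing $Y$, the $P$-gradient of the expression in (9) is a supergradient of $\mathcal H_r$.

## V. Comparison with the nuclear norm

For the mass–spring–damper example of [1], the completion fact in Section IV-B gives an exact completion of rank two, and hence two channels. The model reported there has fifty. The rank-two model has little entropy, which is why the budgeted problem (7) is the appropriate benchmark.

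The next example shows that (CC) can fail to find a few-channel model for every value of its weight, even after a substantial perturbation of its solution.

**Proposition 2.** *For every even $n$ there is an instance with $\kappa\le n^2+2$, unitary $C$, $E=I$, and $G=I/4$ with the following properties.*

1. *There is a completion $0\prec X\preceq I$ with $\operatorname{ch}(X)=1$.*
2. *For every $\gamma\ge0$, the solution $X_\gamma$ of (CC) has $\operatorname{ch}(X_\gamma)=n$. Every $X\succeq0$ with $\|X-X_\gamma\|\le1/6$ has $\operatorname{ch}(X)\ge n/2$.*

*Proof.* No trace normalization is imposed here. Let $n=2k$ and $A=\operatorname{diag}(a_j)$, with

$$a_j=-1+\mathrm i\,j/k,\qquad a_{k+j}=-2+4\mathrm i\,kj\qquad(1\le j\le k),$$

and let $C=2^{-1/2}\begin{bmatrix}I&I\\I&-I\end{bmatrix}$. Then $\kappa=\|A\|\le n^2+2$. The data constraints are

$$X_{jj}+X_{k+j,k+j}=1/2,\qquad\operatorname{Re}X_{j,k+j}=0 .$$

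For the first claim, take $Z=bb^*$, so that $X_{ij}=-b_i\bar b_j/(a_i+\bar a_j)$. Choose $|b_j|^2=2t$ and $b_{k+j}=\sqrt{2-4t}$. Choose the phase of $b_j$ so that $X_{j,k+j}$ is imaginary. The data are then matched. At $t=0$, all absolute row sums of $X$ are at most $\frac12+\frac{k-1}{2k}<1$. For small $t>0$ we therefore have $X\preceq I$, and controllability gives $X\succ0$.

The solution of (CC) is unique, and the problem is invariant under conjugation by diagonal sign matrices. Thus $X_\gamma$ is diagonal and $Z(X_\gamma)\succ0$. Each of the first $k$ diagonal entries of $X_\gamma$ minimizes

$$-\log x-\log(\tfrac12-x)+\gamma\big(2x+4(\tfrac12-x)\big),$$

and is therefore at least $1/4$. The leading $k\times k$ block of $Z(X_\gamma)$ is consequently at least $I/2$. Perturbing $X_\gamma$ by at most $1/6$ in norm changes this block by at most $2\sqrt2/6<1/2$, so it remains positive definite. ∎

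Increasing $\gamma$ moves energy into the weakly damped modes. These have nearly equal frequencies, so they need separate channels. The more strongly damped modes have well-separated frequencies and can share one channel. On the same instance and for fixed $\epsilon$, Theorem 2 returns a covariance with $O(\log^3n)$ channels within $3\epsilon$ of an exact completion.

## VI. Concluding remarks

For every stable linear system, the trade-off between entropy and input channels admits a convex relaxation that is accurate up to a tolerance $\epsilon$ and a factor $O(\Lambda^4/\epsilon^2)$ in the channel count.

The result has limits. It requires a positive noise floor, on which the channel bound depends logarithmically. It matches general data approximately, and exact matching is proved only for chordal state patterns. The bounds are asymptotic: we have not optimized the constants, analyzed bit complexity, or tested the algorithm numerically. We do not know whether the dependence on $\log\kappa$ is necessary, or what the smallest possible power of $\Lambda$ is.

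## Appendix

### Proof of Proposition 1

The idea is that, in coordinates that whiten $X$, the dynamics are unitary except on $m$ directions. We sort the energy by how long it avoids those directions.

*Step 1: a unitary model.* Let $F=X^{1/2}$. By (1) and (2), the quadratic form of $X-TXT^*$ vanishes on a subspace of codimension at most $m$. On that subspace $\|F^*v\|=\|F^*T^*v\|$. By the usual lurking isometry argument, the map $F^*v\mapsto F^*T^*v$ extends to a unitary matrix $U^*$. Thus $N=TF-FU$ has rank at most $m$. By (3),

$$\|N\|_F^2\le m(1+\|T\|)^2\le2\kappa m .$$

*Step 2: a positive decomposition of the identity.* Define

$$O_\tau=\sum_{t=0}^{\tau-2}U^{-t}N^*NU^t,\qquad Q_\tau=(I+2^LO_\tau)^{-1},$$

so that $Q_1=I$. Both $O_\tau$ and $U^{-\tau}O_\tau U^\tau$ are at most $O_{2\tau}$. Inversion reverses the order, so

$$Q_{2\tau}\preceq Q_\tau,\qquad U^\tau Q_{2\tau}U^{-\tau}\preceq Q_\tau .$$

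For $\tau=2^l$ with $l<L$, the matrix

$$\Delta_l=Q_\tau-\tfrac12\big(Q_{2\tau}+U^\tau Q_{2\tau}U^{-\tau}\big)$$

therefore satisfies $0\preceq\Delta_l\preceq Q_\tau\preceq I$.

Let $\mathcal M_\tau(Q)=\tau^{-1}\sum_{t<\tau}U^tQU^{-t}$. Then $\mathcal M_\tau(\Delta_l)=\mathcal M_\tau(Q_\tau)-\mathcal M_{2\tau}(Q_{2\tau})$, and summing over $l$ gives

$$I=\sum_{l<L}\mathcal M_{2^l}(\Delta_l)+\mathcal M_{2^L}(Q_{2^L}). \tag{13}$$

We take $P_l=F\Delta_lF^*$.

*Step 3: accuracy.* Put $\xi=\sqrt{\kappa2^{-L}}$. For $t<\tau$,

$$T^tF-FU^t=\sum_{j<t}T^{t-1-j}NU^j .$$

By (3), $\|(T^tF-FU^t)v\|^2\le\kappa\,v^*O_\tau v$. Since $Q_\tau^{1/2}O_\tau Q_\tau^{1/2}\preceq2^{-L}I$, it follows that

$$\|(T^tF-FU^t)Q_\tau^{1/2}\|\le\xi\qquad(t<\tau). \tag{14}$$

The same bound holds with $\Delta_l$ in place of $Q_\tau$. Hence the $l$th summand of $\mathcal G(P)$ differs from $F\mathcal M_{2^l}(\Delta_l)F^*$ by at most $2\xi+\xi^2\le3\xi$.

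For the last term of (13), inequalities (14) and (3) give

$$F\mathcal M_{2^L}(Q_{2^L})F^*\preceq2\cdot2^{-L}\sum_{t<2^L}T^tT^{*t}+2\xi^2I\preceq4\xi^2I .$$

Thus $\|\mathcal G(P)-X\|\le3L\xi+4\xi^2\le\zeta$ by (8).

*Step 4: few directions at each frequency.* Fix $\tau=2^l$ with $l<L$, and put $\Gamma=I-Q_{2\tau}$. Then $0\preceq\Gamma\preceq I$ and $\Gamma\preceq2^LO_{2\tau}$. Divide the unit circle into $7\tau$ equal arcs $J$, and let $\Pi_J$ be the corresponding spectral projections of $U$. We claim that

$$\operatorname{tr}(\Pi_J\Gamma)\le m(L+1). \tag{15}$$

On the range of $\Pi_J$, write $U=z_Je^{\mathrm i\Theta}$, where $z_J$ is the midpoint of $J$ and $\Theta$ is Hermitian with $\|\Theta\|\le\pi/(7\tau)$. The ranges of $\Theta^j\Pi_JN^*$ for $0\le j<L$ span a space of dimension at most $mL$. Let $\Pi$ project onto its orthogonal complement within the range of $\Pi_J$.

For $t<2\tau$ we have $\|t\Theta\|\le1$, so Taylor's theorem gives $\|\Pi U^{-t}N^*\|_F\le\|N\|_F/L!$. Therefore

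$$\operatorname{tr}(\Pi_J\Gamma)\le mL+2^L\operatorname{tr}(\Pi O_{2\tau})\le mL+\frac{2^L\cdot2\tau\cdot2\kappa m}{(L!)^2}.$$

Since $2\tau\le2^L$, $2\kappa\le2^L$, and $(L!)^2\ge L^L\ge8^L$, this proves (15).

*Step 5: the bound on $\mathcal K_l$.* For a unit vector $\psi\in\mathbb C^\tau$, let $f(z)=\sum_{t<\tau}\psi_tz^t$. As in Gallagher's proof of the large sieve [15],

$$\sup_J|f|^2\le\frac1{|J|}\int_J|f|^2+2\int_J|f||f'| ,$$

where the integrals are with respect to arc length. Parseval's identity and the Cauchy–Schwarz inequality then give

$$\sum_J\sup_J|f|^2\le(7+4\pi)\tau\le20\tau .$$

We have $\Delta_l\preceq\frac12(\Gamma+U^\tau\Gamma U^{-\tau})$, and $f(U)$ commutes with $U$. By (15),

$$\|f(U)\Delta_l^{1/2}\|_F^2\le\operatorname{tr}\big(f(U)^*f(U)\Gamma\big)\le20\,\tau\,m(L+1).$$

Let $Y=(X+\eta I)^{-1}$, so that $\|Y^{1/2}F\|\le1$ and $\|Y\|\le1/\eta$. By (14), $\|(f(T)F-Ff(U))\Delta_l^{1/2}\|\le\sqrt\tau\,\xi$. Consequently,

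$$\psi^*\mathcal K_l(P,Y)\psi=\tau^{-1}\|Y^{1/2}f(T)F\Delta_l^{1/2}\|_F^2\le40\,m(L+1)+\frac{2n\xi^2}{\eta}\le50\,mL .$$

The last step uses $\xi\le\zeta\le\eta/n$ and $L\ge14$. ∎

### Proof of Lemma 1

Put $\Sigma=\mathcal G(P)+\eta I$ and $M=I-\eta\Sigma^{-1}$. In (9), substitute $Y=\Sigma^{-1/2}V\Sigma^{-1/2}$. The linear maps

$$\mathcal P_l(V)=\frac{\mathcal K_l(P,\Sigma^{-1/2}V\Sigma^{-1/2})}{\epsilon r}$$

are positive and satisfy $\mathcal P_l(I)\preceq I$.

The function $\varphi(y)=\epsilon^{-1}\log(1+\epsilon y)$ is concave and vanishes at zero. For a unit vector $v$, Jensen's inequality for the spectral decomposition of $V$ gives

$$\varphi\big(v^*\mathcal P_l(V)v\big)\ge v^*\mathcal P_l(\varphi(V))v .$$

Sum over an eigenbasis of $\mathcal P_l(V)$ and over $l$, and use (5). This yields

$$r\sum_l\log\det\big(I+\mathcal K_l(P,Y)/r\big)=\epsilon r\sum_l\operatorname{tr}\varphi(\mathcal P_l(V))\ge\operatorname{tr}\big(M\varphi(V)\big).$$

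Also $\eta\operatorname{tr}Y=\operatorname{tr}((I-M)V)$ and $-\log\det(\eta Y)=h(\mathcal G(P))-\operatorname{tr}\log V$. The expression in (9) is therefore at least

$$h(\mathcal G(P))+\operatorname{tr}\big(M(\varphi(V)-\log V-I)\big)+\operatorname{tr}\big((I-M)(V-\log V-I)\big).$$

The last trace is nonnegative. The function $\varphi(y)-\log y-1$ is minimized at $y=1/(1-\epsilon)$, where its value is

$$(\epsilon^{-1}-1)\log\frac1{1-\epsilon}-1\ge-\epsilon .$$

Hence $\mathcal H_r(P)\ge h(\mathcal G(P))-\epsilon\operatorname{tr}M$. Finally, $\operatorname{tr}M\le n$ and $\operatorname{tr}M\le-\log\det(I-M)=h(\mathcal G(P))$. ∎

### Proof of Lemma 2

Let $Y$ minimize (9) with $r_1$ in place of $r$. Put $K_l=\mathcal K_l(P,Y)$ and $\Psi_l=(I+K_l/r_1)^{-1}$. Stationarity gives

$$Y^{-1}=\eta I+\sum_l\mathbf E\,S_l\Psi_lS_l^* . \tag{16}$$

Thus $\eta Y\preceq I$, and (5) gives $\|K_l\|\le2/\eta$. Taking the trace of (16) against $Y$ gives

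$$n-\eta\operatorname{tr}Y=\sum_l\operatorname{tr}(\Psi_lK_l). \tag{17}$$

For $x>0$ and $u=\log(1+x)$, the inequality $x\ge u+u^2/2$ is equivalent to $1/u\ge1/x+1/(2+u)$. Apply this with $x=\lambda/r$, where $\lambda$ is a positive eigenvalue of $K_l$. Since $2+u\le r_1/r$, we obtain

$$r\log(1+\lambda/r)\le\frac{\lambda}{1+\lambda/r_1}.$$

Now use $Y$ as a trial point in the definition of $\mathcal H_r$. Together with (17), this gives

$$\mathcal H_r(P)\le h':=-\log\det(\eta Y).$$

Apply Lemma 3 to $R_l=Y^{1/2}S_l\Psi_l^{1/2}$. By (16), $M=I-\eta Y\preceq I$, and $\operatorname{tr}M\le\min\{n,h'\}$. Also

$$\mathbf E\,R_l^*R_l=\Psi_l^{1/2}K_l\Psi_l^{1/2}\preceq r_1I .$$

The hypothesis on $q$ implies $q\ge c/\epsilon^2$. For large $c$, Lemma 3, Markov's inequality, and (10) show that, with probability at least $3/4$,

$$\|M_q-M\|\le\tfrac12,\qquad\|M_q-M\|_F^2\le\epsilon\operatorname{tr}M,\qquad\operatorname{tr}(M_q-M)\ge-\epsilon\operatorname{tr}M .$$

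Since $\Psi_l\preceq I$,

$$Y^{1/2}(\eta I+X_q)Y^{1/2}\succeq\eta Y+M_q=I+M_q-M .$$

Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we conclude that

$$h(X_q)\ge h'+\log\det(I+M_q-M)\ge h'-2\epsilon\operatorname{tr}M\ge[h']_{2\epsilon}\ge[\mathcal H_r(P)]_{2\epsilon}. \qquad∎$$

### Proof of Lemma 3

Fix $l$ and write $R_l=\sum_jg_jD_j$, with independent standard Gaussians $g_j$ and deterministic matrices $D_j$. Put $V_l=R_lR_l^*$ and $M^{(l)}=\mathbf E\,V_l$. Both $\sum_jD_jD_j^*=M^{(l)}$ and $\sum_jD_j^*D_j$ have norm at most $\rho$.

We follow the argument of [13]. Wick's formula expresses $\mathbf E\,V_l^s$ as the sum, over the $s!$ permutations $\sigma$, of

$$\sum_{j_1,\dots,j_s}D_{j_1}D_{j_{\sigma(1)}}^*\cdots D_{j_s}D_{j_{\sigma(s)}}^* .$$

Read such a term from right to left. The first occurrence of an index acts as $v\mapsto\sum_jD_j^\#v\otimes e_j$, and the second acts as $v\otimes e_j\mapsto D_j^\#v$. Here $D_j^\#$ denotes $D_j$ or $D_j^*$ as appropriate, and the other tensor factors are left unchanged. The term is thus a product of $2s$ operators, each of norm at most $\sqrt\rho$.

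In its quadratic form at a vector $x$, each of the two outermost operators contributes $(x^*M^{(l)}x)^{1/2}$. Therefore

$$0\preceq\mathbf E\,V_l^s\preceq s!\,\rho^{s-1}M^{(l)} .$$

The case $s=2$, together with independence, gives the Frobenius bound.

For $|\theta|\le1/(2\rho)$, summing the exponential series gives

$$\mathbf E\,e^{\theta V_l}\preceq I+(\theta+2\rho\theta^2)M^{(l)} .$$

By operator monotonicity of the logarithm, $\log\mathbf E\,e^{\theta V_l}\preceq(\theta+2\rho\theta^2)M^{(l)}$.

Independent Hermitian random matrices $W_i$ satisfy [14, Lemma 3.4]

$$\mathbf E\operatorname{tr}\exp\Big(\sum_iW_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbf E\,e^{W_i}\Big).$$

Apply this to all copies of the matrices $\theta V_l$ and to the constant matrix $-\theta qM$. We obtain

$$\mathbf E\operatorname{tr}e^{\theta q(M_q-M)}\le k\,e^{2\rho q\theta^2}.$$

Markov's inequality with $\theta=\pm\delta/(4\rho)$ completes the proof. ∎
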